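\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\caL{\mathcal{L}}
\def\caO{\mathcal{O}}
\def\bc{\mathbf{c}}
\def\be{\mathbf{e}}
\def\he{\hat{\mathbf{e}}}
\def\bq{\mathbf{q}}
\def\bd{\boldsymbol{\delta}}
\DeclareMathOperator{\res}{res}

\title{A Tight Lower Bound for Alternating Minimization\\ in Training Orthogonal ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The augmented Lagrangian method OrthALM of Wang and Xu trains networks with orthogonal weights. It solves each subproblem to accuracy $\epsilon$ in $\caO(1/\epsilon^2)$ sweeps of proximal alternating minimization. We prove that the exponent $2$ cannot be lowered, for any positive values of the penalty, proximal and regularization parameters. Our instances are one-layer ReLU networks with one bounded training sample and width polynomial in $1/\epsilon$. The multipliers and initial biases are zero, and the initial weights are drawn at random after the data are fixed. For normalized uniform initial weights, $\Omega(1/\epsilon^2)$ sweeps are needed with high probability, which matches the upper bound up to a constant factor. For random orthogonal initial weights and large width $N+1$, a single data set keeps the stationarity residual of sweep $j$ above $j^{-1/2}$, up to a logarithmic factor, for all $j\le N^{1/3}$ with high probability. In both cases the labels follow a power law that makes inactive neurons switch on in a long critical cascade.
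\end{abstract}

\noindent\textbf{Keywords:} Stiefel manifold, ReLU networks, Alternating minimization, Iteration complexity, Lower bounds, Random initialization

\smallskip
\noindent\textbf{MSC Classification:} 90C26, 90C60, 65K05, 68T07

\section{Introduction}\label{sec:intro}

An orthogonal deep feedforward network has weight matrices with orthonormal rows or columns. Given $m$ inputs and labels, stored in $V_0=X$ and $Y$, Wang and Xu \cite{wx} train such a network by solving
\[
\begin{aligned}
\min\quad&\frac1m\|V_L-Y\|_{\rm F}^2+\sum_{l=1}^L\Big(\frac{\lambda_1}{2}\|b_l\|^2+\frac{\lambda_2}{2}\|U_l\|_{\rm F}^2\Big)\\
\text{s.t.}\quad&W_lV_{l-1}+b_l1_m^{\rm T}=U_l,\qquad V_l=\sigma(U_l),\qquad l=1,\dots,L,
\end{aligned}
\]
where $W_l\in\bbR^{n_l\times n_{l-1}}$, or its transpose, must equal a point $Z_l$ of a Stiefel manifold. Their method, OrthALM, approximately minimizes an augmented Lagrangian by cyclic exact block updates. Its one quantitative guarantee is that this inner loop reaches accuracy $\epsilon$ within $\caO(1/\epsilon^2)$ sweeps \cite[Theorem~5]{wx}. We show that this guarantee is sharp.

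\subsection{Motivation and Related Work}

Training with auxiliary variables was developed in \cite{cw}, and has led to block coordinate methods \cite{zeng} and augmented Lagrangian methods \cite{llc,wzc,wx}. The bound in \cite{wx} follows the approach of Wang, Zhang and Chen \cite{wzc} for recurrent networks. Both proofs sum a sufficient descent inequality, and neither paper gives a lower bound.

There is good reason to suspect that this argument is wasteful. For descent methods of this type, Kurdyka--{\L}ojasiewicz theory gives trajectories of finite length \cite{abs,zeng}. On a trajectory of finite length, the shortest of the first $J$ steps has length $o(1/J)$, which would suggest $o(1/\epsilon)$ sweeps. One might also expect random initialization to destroy any finely arranged slow trajectory.

The closest lower bounds that we know of concern general classes of functions. Cartis, Gould and Toint \cite{cgt} showed that the exponent $2$ is sharp for steepest descent, and Carmon et al.\ \cite{cdhs} proved that it is optimal among first-order methods. Recent results cover Goldstein stationarity \cite{kor} and linearized augmented Lagrangian schemes \cite{ldhc}. Du et al.\ \cite{du} constructed functions on which gradient descent is slow from a random start. These constructions are free to design the objective, whereas here only the data and the architecture can be chosen. For an actual network, Shamir \cite{sha} proved a lower bound on the dependence of gradient descent on the depth. None of these results determines the dependence on $\epsilon$ of exact block minimization for network training.

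\subsection{Problem Setting}\label{sec:setting}

We use the ReLU $\sigma(u)=u_+:=\max\{u,0\}$ and take $L=m=n_0=1$ and $n_1=N+1$. The input is a scalar $x\in(0,1]$, and the label is $Y\in\bbR^{N+1}$. Write $B$ for the bias vector and $\Theta=(W,Z,B,V,U)$. With zero multipliers, the subproblem of OrthALM is to minimize
\begin{equation}\label{eq:al}
\begin{aligned}
\caL_\beta(\Theta)={}&\|V-Y\|^2+\frac{\lambda_1}2\|B\|^2+\frac{\lambda_2}2\|U\|^2\\
&+\frac\beta2\Big(\|xW+B-U\|^2+\|V-\sigma(U)\|^2+\|W-Z\|^2\Big)
\end{aligned}
\end{equation}
subject to $\|Z\|=1$. A \emph{sweep} of \cite[Algorithm~2]{wx} minimizes \eqref{eq:al} globally in $W,Z,B,V,U$, in this order. The proximal terms $\frac{\mu_1}2\|Z-Z^{(j-1)}\|^2$ and $\frac{\mu_2}2\|U-U^{(j-1)}\|^2$ are added in the $Z$ and $U$ steps. Ties in the $U$ step go to the nonnegative minimizer. The residual after sweep $j$ is
\[
\res_j:=\operatorname{dist}\big(0,\partial_\Theta\caL_\beta(\Theta^{(j)})\big),
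\]
where $\partial_\Theta$ consists of the gradients in $W,B,V$, the Riemannian gradient in $Z$, and the limiting subdifferential in $U$.

We use three facts from \cite[Theorem~5 and its proof]{wx}. The squared step lengths are summable. The algorithm can stop only at a sweep with $\res_j\le\epsilon$. It stops after at most
\begin{equation}\label{eq:upper}
\max\left\{1,\left\lceil\frac{2\max\{3\beta^2+\mu_1^2,\;5\beta^2+\mu_2^2\}}{\min\{\beta,\mu_1,\mu_2\}}\cdot\frac{\caL_\beta(\Theta^{(0)})}{\epsilon^2}\right\rceil\right\}
\end{equation}
sweeps. We always start from a feasible point of the form
\begin{equation}\label{eq:init}
W^{(0)}=Z^{(0)}=z^0,\quad B^{(0)}=0,\quad U^{(0)}=xz^0,\quad V^{(0)}=\sigma(xz^0),\qquad\|z^0\|=1.
\end{equation}
If $\|Y\|\le2$, then $\caL_\beta(\Theta^{(0)})\le9+\lambda_2/2$, so \eqref{eq:upper} is $\caO(1/\epsilon^2)$ uniformly in $N$.

For a random start, $z^0$ is the normalization of a vector $(g_0,\dots,g_N)$ of independent copies of a variable $g$. In the \emph{uniform initialization}, $g$ is uniform on $[-\sqrt3,\sqrt3]$. In the \emph{orthogonal initialization}, $g$ is standard normal, so that $z^0$ is Haar distributed. Random orthogonal weights, zero biases and zero multipliers are also the starting values in the experiments of \cite{wx}.

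\subsection{Contributions}

In the setting of Section~\ref{sec:setting}, we prove the following for all $\beta,\mu_1,\mu_2,\lambda_1,\lambda_2>0$. The data depend on these parameters but not on the random draw.

\begin{itemize}
\item \textbf{A Matching Lower Bound:} For small $\epsilon$ and $N\ge\epsilon^{-6}$, we construct bounded data on which the uniform initialization has $\res_j>\epsilon$ during the first $\Omega(1/\epsilon^2)$ sweeps, with high probability (Theorem~\ref{th:uniform}). Since the residual itself is large, a sharper stopping test cannot help.

\item \textbf{Random Orthogonal Initialization:} For each large $N$, we construct one data set on which, with high probability, $\res_j\ge c\,j^{-1/2}\log^{-9/8}(2j)$ for all $j\le N^{1/3}$ (Theorem~\ref{th:haar}). These data do not depend on the tolerance.

\item \textbf{A Critical Cascade:} Inactive neurons do not see their labels, so their weights shrink by a common factor. When a weight becomes small relative to its label, the exact $U$ step activates the neuron. Its weight then grows, and the constraint $\|Z\|=1$ forces the others to shrink further. We choose a power law for the labels under which the norm released by shrinking cancels the norm absorbed by activation. A similar competition drives avalanches in fiber bundle models \cite{phc}.
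\end{itemize}

\subsection{Organization}

Section~\ref{sec:framework} writes a sweep in coordinates and constructs the data. Section~\ref{sec:analysis} proves the lower bounds. Section~\ref{sec:conclusion} discusses their scope.

\subsection{Notation and Terminology}

Neurons are indexed by $r=0,\dots,N$ and sweeps by $j$. We drop these indices when possible, and a prime then marks the value after the next sweep. On $\bbR^2$, $\|\cdot\|$ is the maximum norm or its induced operator norm. Elsewhere it is the Euclidean norm. We put $t^\circ=(1,0,\dots,0)$.

The five parameters and the law of $g$ are fixed throughout. Positive constants $c,C$, and the constants in $\caO(\cdot)$, may depend on them. They never depend on $N$, $r$ or $j$, except that $\caO_j(\cdot)$ may depend on $j$. Three small numbers $\eta$, $\omega$ and $h$ are fixed later, in this order. Constants may depend on each of them only after it has been fixed, or where a subscript says so.

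\section{Algorithm Structure and Hard Instance}\label{sec:framework}

\subsection{Coordinate Form of a Sweep}

For one neuron, write $W_r=w$, $Z_r=z$ and $(B_r,V_r,U_r,Y_r)=x\,(b,v,u,y)$. We assume $y\ge0$. The \emph{state} of the neuron is $s=(z,b,u)$. The neuron is \emph{asleep} if $u<0$ and \emph{awake} otherwise. Define
\begin{gather*}
\eta=\frac{x^2}{1+x^2},\qquad A=\beta+\mu_2+\lambda_2,\qquad\kappa=\frac{\beta}{\beta+\lambda_1},\qquad\nu=\frac{\beta}{\beta+\mu_1},\\
f_1=\frac{\beta(1-\kappa)}A,\quad f_2=\frac{\beta\kappa+\mu_2}A,\quad f_3=\frac\beta{A+\beta},\quad
\theta=\frac{2+\beta}{2\beta}\Big(A+\sqrt{A(A+\beta)}\Big).
\end{gather*}
Then $f_1+f_2<1$, the number $\bar f:=f_1/(1-f_2)$ lies in $(f_1,1)$, and $\theta>1+\sqrt2$.

\begin{lemma}\label{le:sweep}
A sweep acts on each neuron by
\begin{equation}\label{eq:sweep}
\begin{gathered}
w'=z+\eta(u-b-z),\qquad\rho'z'=z+\nu\eta(u-b-z),\\
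b'=\kappa(u-w'),\qquad v'=\frac{2y+\beta u_+}{2+\beta},\qquad\hat u:=f_1w'+f_2u,\\
u'=\begin{cases}\hat u,&\text{if }y+\frac\beta2u_++\theta\hat u<0,\\
(1-f_3)\hat u+f_3v',&\text{otherwise}.\end{cases}
\end{gathered}
\end{equation}
Here $\rho'>0$ is common to all neurons and normalizes $Z'$, provided that the vector to be normalized is nonzero. In the first branch $u'<0$. In the second branch $u'\ge0$ and
\begin{equation}\label{eq:jump}
u'\ge\frac{1-f_3}{\theta}\,(2y+\theta\hat u).
\end{equation}
\end{lemma}

\begin{proof}
The formulas for $w',b',v'$ minimize convex quadratics, and $Z'$ is the normalization of $\beta W'+\mu_1Z$. Up to an additive constant and the factor $x^2$, the $U$ step minimizes
\[
\frac A2(\upsilon-\hat u)^2+\frac\beta2(\upsilon_+-v')^2
\]
over $\upsilon\in\bbR$, where $v'\ge0$. Relative to $\upsilon=0$, the best decrease on $\upsilon\le0$ is $A\min\{\hat u,0\}^2/2$. On $\upsilon\ge0$ it is $(A\hat u+\beta v')_+^2/(2A+2\beta)$. The latter is at least the former exactly when
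\[
\beta v'+\big(A+\sqrt{A(A+\beta)}\big)\hat u\ge0.
\]
This is the test in \eqref{eq:sweep}, and it implies $A\hat u+\beta v'\ge0$. Finally, $\beta v'\ge2\beta y/(2+\beta)\ge2Ay/\theta$ gives \eqref{eq:jump}.
\end{proof}

\subsection{Linear Structure of the Two Branches}

In the first branch, $(b',u')$ is linear in $(z,b,u)$. In the second branch with $u\ge0$, it is linear in $(z,b,u,y)$. The respective coefficient matrices of $(b,u)$ are
\[
H=\begin{pmatrix}\kappa\eta&\kappa(1-\eta)\\-f_1\eta&f_2+f_1\eta\end{pmatrix},\qquad
H_+=\begin{pmatrix}1&0\\0&1-f_3\end{pmatrix}H+\begin{pmatrix}0&0\\0&\frac{f_3\beta}{2+\beta}\end{pmatrix}.
\]
Both have norm at most $1-c$ for $\eta\le1/2$. If $z=1$ is held fixed, the first branch has the fixed point $\bc^*=(b^*,u^*)$, where
\[
w^*=\frac{1-\eta}{1-\eta(\bar f+\kappa-\kappa\bar f)},\qquad u^*=\bar fw^*\in(0,1),\qquad b^*=\kappa(u^*-w^*).
\]
For each neuron, define its \emph{target} $t=y/u^*$ and its deviation $\be=(b,u)-z\bc^*$. Also put
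\[
\psi(b,u)=\nu\eta(u-b),\qquad\rho^*=1-\nu\eta+\psi(\bc^*),\qquad\tau=\rho-\rho^*,\qquad\bq=\Big(0,\frac{2f_3u^*}{2+\beta}\Big).
\]
When $\be=0$ and $t=z$, the second branch has $v'=\hat u=u$. Linearity therefore turns \eqref{eq:sweep} into
\begin{align}
\rho'z'&=\rho^*z+\psi(\be),\label{eq:z}\\
\be'&=H\be-(z'-z)\bc^*&&\text{in the first branch},\label{eq:sleep}\\
\be'&=H_+\be+(t-z)\bq-(z'-z)\bc^*&&\text{in the second branch with }u\ge0.\label{eq:awake}
\end{align}
Regarding $\psi$ as a row vector, we set
\begin{gather*}
\bc_+=(I-H_+)^{-1}\bq,\qquad k=\psi(\bc_+),\\
\hat H=H-\frac{\bc^*\psi}{\rho^*},\qquad\bc_-=\frac{(I-\hat H)^{-1}\bc^*}{\rho^*},\qquad K=\frac{k\,(1-\psi(\bc_-))}{\rho^*}.
\end{gather*}

All neurons that have not yet woken share one profile. Let $d_-^0=(1,0,1)$, and obtain $d_-^j$ by always using the first branch, with the factors $\rho_j$ of the actual run. Write
\[
d_-^j=a_j\,(1,\bc^*+\he^j),\qquad\ell_j=a_j\,(1+\he^j_2/u^*),
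\]
so that $u^*\ell_j$ is the last entry of $d^j_-$. Lemma~\ref{le:pattern} will show that $a_j,\ell_j>0$. By \eqref{eq:z} and \eqref{eq:sleep},
\begin{equation}\label{eq:profile}
\frac{a'}{a}=\frac{\rho^*+\psi(\he)}{\rho^*+\tau'},\qquad
\he'=\frac{\rho^*\hat H\he+\tau'(H\he+\bc^*)}{\rho^*+\psi(\he)}.
\end{equation}

\begin{lemma}\label{le:linear}
For every sufficiently small $\eta$, we have $k>0$, $K>0$ and $\|\hat H\|<1$. Moreover, there are $\gamma<1$ and a norm $\|\cdot\|_*$ on $\bbR^3$, both depending on $\eta$, with the following properties.
\begin{enumerate}
\item If $\|\he\|\le5$, then $\|\he'\|\le\gamma\|\he\|+C|\tau'|$.
\item If \eqref{eq:z} and \eqref{eq:awake} hold with $\rho'\ge1/2$, then $\bd:=(z-t,\be)$ satisfies
\[
\|\bd'\|_*\le\gamma\|\bd\|_*+C_\eta|\tau'|\,(t+\|\bd\|_*).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
At $\eta=0$, the vector $\bc_+$ is a positive multiple of $(\kappa,1)$. Since $\kappa<1$, we get $k\ge c\eta$ for small $\eta$. As $\psi=\caO(\eta)$ and $\rho^*=1+\caO(\eta)$, we have $\|\hat H\|\le1-c$ and $\psi(\bc_-)=\caO(\eta)$. Hence $K>0$, and statement~1 follows from \eqref{eq:profile}.

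By \eqref{eq:z}, $z'-z=(\psi(\be)-\tau'z)/\rho'$. Thus $\bd'=G\bd+\caO(|\tau'|(t+\|\bd\|))$, where
\[
G=\begin{pmatrix}1&0\\-\bq&H_+\end{pmatrix}+\frac1{\rho^*}\begin{pmatrix}0&\psi\\0&-\bc^*\psi\end{pmatrix}.
\]
The first matrix has the simple eigenvalue $1$, with right eigenvector $(1,-\bc_+)$ and left eigenvector $(1,0)$. Its other eigenvalues have modulus at most $1-c$. The second matrix is $\caO(\eta)$, and it moves the simple eigenvalue to $1-k/\rho^*+\caO(\eta^2)$. So $G$ has spectral radius below $1$ for small $\eta$, and is a contraction in some norm.
\end{proof}

\subsection{Construction of the Data}

Let $p=(\theta^2-1)/2$, which exceeds $2$. For $h\in(0,1)$ and $\chi\in[0,1]$, we define
\begin{equation}\label{eq:data}
Y=xu^*t,\qquad t_r=\frac h{\sqrt N}\Big(\frac rN\Big)^{p}\quad(1\le r\le N),\qquad t_0=\Big(1+\chi-\sum_{r\ge1}t_r^2\Big)^{1/2}.
\end{equation}
Thus $\|t\|^2=1+\chi$ and $\|Y\|\le2$. For $\ell\in[0,\infty]$, let
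\begin{gather*}
S(\ell)=\{r\ge1:\ z_r^0<0,\ t_r<\theta\ell|z_r^0|\},\\
M(\ell)=\sum_{r\in S(\ell)}(z_r^0)^2,\qquad T(\ell)=\sum_{r\in S(\ell)}t_r^2.
\end{gather*}
The set $S(\ell)$ will consist of the neurons that are still asleep when $\ell_j$ has fallen to $\ell$. With $q=\theta\ell|g|/h$, the large-width limits of $M$ and $T$ are
\[
\bar M(\ell)=\frac12\bbE\big[g^2\min\{q,1\}^{1/p}\big],\qquad
\bar T(\ell)=\frac{h^2}{2(2p+1)}\bbE\big[\min\{q,1\}^{2+1/p}\big].
\]
Because $2p+1=\theta^2$, the contributions of $\{q\le1\}$ to $\ell^2\bar M$ and $\bar T$ cancel exactly. This is the reason for our choice of $p$. It gives
\begin{equation}\label{eq:phi}
\phi(\ell):=\frac12\Big(\chi+\ell^2\bar M(\ell)-\bar T(\ell)\Big)=\frac\chi2+\frac14\bbE\Big(\ell^2g^2-\frac{h^2}{\theta^2}\Big)_+.
\end{equation}
Differentiating under the expectations, we obtain
\begin{equation}\label{eq:deriv}
0\le\ell\frac{d\phi}{d\ell}\le\frac{\ell^2}2,\qquad0\le\ell\frac{d\bar M}{d\ell}\le1,\qquad0\le\ell\frac{d\bar T}{d\ell}\le h^2.
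\end{equation}
For $\ell\le1$, the event $|g|<h/\theta$ implies $q<1$. Hence
\begin{equation}\label{eq:Tlower}
\ell\frac{d\bar T}{d\ell}\ge\frac{h^2}{\theta^2}\bbE\big[q^{5/2};\ |g|<h/\theta\big]=c_h\ell^{5/2},\qquad0<\ell\le1.
\end{equation}

\begin{lemma}\label{le:conc}
Put $\xi=N^{-2/5}$. For either initialization and all large $N$, with probability at least $1-1/N$,
\begin{equation}\label{eq:good}
|z_0^0|\le\xi,\qquad\sup_{\ell\in[0,\infty]}|M(\ell)-\bar M(\ell)|\le\xi,\qquad\sup_{\ell\in[0,\infty]}|T(\ell)-\bar T(\ell)|\le\xi.
\end{equation}
\end{lemma}

\begin{proof}
We use Bernstein's inequality \cite[Section~2.8]{ver}: an average of $N$ independent variables with uniformly bounded subexponential norms deviates from its mean by more than $\xi_1\le1$ with probability at most $2e^{-cN\xi_1^2}$.

First replace $z_r^0$ by $g_r/\sqrt N$. Then $M(\ell)$ and $T(\ell)$ are such averages. Their means are Riemann sums in $r/N$, within $\caO(1/N)$ of $\bar M(\ell)$ and $\bar T(\ell)$. Choose $\caO(1/\xi_1)$ points of $[0,\infty]$ between which the continuous functions $\bar M,\bar T$ vary by at most $\xi_1$. A union bound and monotonicity give uniform errors $\caO(\xi_1+1/N)$, except with probability $\caO(\xi_1^{-1}e^{-cN\xi_1^2})$.

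With the same exceptional probability, $|g_0|\le\xi_1\sqrt N$ and $\sum_rg_r^2=N(1+\caO(\xi_1))$. Restoring the normalization multiplies $M$ and the argument $\ell$ by $1+\caO(\xi_1)$. By \eqref{eq:deriv}, this adds an error $\caO(\xi_1)$. Now take $\xi_1=c\xi$ with $c$ small.
\end{proof}

\section{Lower Bound Analysis}\label{sec:analysis}

We first determine when each neuron wakes. We then show that, after a bounded number of sweeps, $\ell_j$ decreases at the relative rate $\phi(\ell_j)$, up to constant factors.

\subsection{Activation Pattern and Residuals}

\begin{definition}
A run from \eqref{eq:init}, of any width, is \emph{admissible} if $t\ge0$, $\|t-t^\circ\|\le\eta$ and $|z^0_0|\le\eta$.
\end{definition}

\begin{lemma}\label{le:pattern}
Write $\zeta=|z|+y$ for each neuron. If $\eta$ is sufficiently small, every admissible run has the following properties.
\begin{enumerate}
\item At every sweep, $|u|\le2\zeta$, $|b|\le4\zeta$, $\rho'=1+\caO(\eta)$ and $z'=z+\caO(\eta\zeta)$.
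\item We have $a_{j+1}=(1+\caO(\eta))a_j$, $\|\he^j\|\le5$ and $u^*\ell_j\ge(\bar f-\caO(\eta))a_j>0$.
\item An awake neuron stays awake, and satisfies $u\ge c_0\zeta$ for $j\ge1$. Neuron $0$ is awake for all $j\ge1$, and $z_0^j\ge-1/2$.
\item The neurons asleep after sweep $j\ge1$ are those of $S(\min_{1\le i\le j}\ell_i)$. Their states are $z_r^0d_-^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Statements 1 and 2.} The bounds on $u$ and $b$ hold initially. Whenever they hold, $|u-b-z|\le7\zeta$. Since $\sum_r\zeta_r^2\le9$, it follows that $\rho'=1+\caO(\eta)$, that $w'$ and $z'$ equal $z+\caO(\eta\zeta)$, and that $\zeta'=(1+\caO(\eta))\zeta$. Moreover,
\[
|\hat u|\le(f_1+2f_2+\caO(\eta))\zeta,\qquad0\le v'\le\frac{2+2\beta}{2+\beta}\zeta,\qquad|b'|\le(3+\caO(\eta))\zeta.
\]
The first two coefficients are below $2-c$, so the bounds persist. The same calculation with $y=0$ applies to $d_-^j$, and gives the first two claims of statement~2. The ratio $\pi_j=u^*\ell_j/a_j$ satisfies $\pi_0=1>\bar f$ and $\pi_{j+1}=f_1+f_2\pi_j+\caO(\eta)$. This gives the third.

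\emph{Statements 3 and 4.} Let $\tilde z$ be the normalization of the vector $(z_r-\nu\eta b_r)_r$, so that $\tilde z_r=z_r+\caO(\eta\zeta_r)$. Put $f_0=(f_1+\bar f)/2$. We prove by induction on $j\ge1$ that $\tilde z_0\ge-\eta$ and that every awake neuron satisfies
\begin{equation}\label{eq:inv}
u\ge c_0\zeta,\qquad\tilde z\ge-\frac y{\theta f_0}.
\end{equation}
We need three observations.

(a) Suppose that $u\ge0$ and that the second inequality in \eqref{eq:inv} holds. As $f_1<f_0$,
\[
y+\theta\hat u\ge y+\theta f_1\tilde z-\caO(\eta\zeta)\ge c\zeta.
\]
So the second branch is taken, and \eqref{eq:jump} gives $u'\ge c\zeta'$.

(b) A neuron that has always been asleep before sweep $j$ has state $z_r^0d_-^{j-1}$ and $\hat u=z_r^0u^*\ell_j$. It wakes exactly when $t_r\ge\theta\ell_j|z_r^0|$. In that case, statement~2 gives $|z'|\le y/(\theta\bar f-\caO(\eta))$. Since $f_0<\bar f$, the second inequality in \eqref{eq:inv} holds after the sweep. Also, \eqref{eq:jump} gives $u'\ge cy\ge c\zeta'$.

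We let $c_0$ be the smaller of the two final constants in (a) and (b).

(c) Assume the induction hypothesis, and put $\bar\eta=\nu(1-\kappa)\eta$. By \eqref{eq:sweep},
\[
\rho'(z'-\nu\eta b')=(1-\bar\eta)(z-\nu\eta b)+\bar\eta u+\caO(\eta^2\zeta).
\]
Hence $\tilde z'=P/\|P\|$, where $P_r=\tilde z_r+\bar\eta u_r+\caO(\eta^2\zeta_r)$. A sleeping neuron has $z_ru_r>0$, so $\tilde z_ru_r\ge-\caO(\eta\zeta_r^2)$. An awake neuron with $r\ge1$ has $\tilde z_ru_r\ge-\caO(y_r^2)$ by \eqref{eq:inv}. Also $\tilde z_0u_0\ge-\caO(\eta)$. Admissibility now gives $\sum_r\tilde z_ru_r\ge-\caO(\eta)$, and therefore
\[
\|P\|\ge\langle\tilde z,P\rangle\ge1-\caO(\eta^2).
\]
An awake neuron has $P_r\ge\tilde z_r+c_0\bar\eta\zeta_r/2$. If $P_r<0$, then $\tilde z_r'\ge P_r-\caO(\eta^2\zeta_r)\ge\tilde z_r$. In all cases, $\tilde z_r'\ge\min\{\tilde z_r,0\}$.

The first sweep leaves $z=z^0$ and $b=0$ unchanged. So (a) and (b) establish the hypothesis at $j=1$. They also show that neuron $0$ is then awake, because $|z_0^0|\le\eta$ and $t_0\ge1-\eta$. Observations (a)--(c) give the induction step. No neuron returns to sleep, so (b) also proves statement~4.
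\end{proof}

We now fix $\eta\le1/2$, and hence the input $x$, so that Lemmas~\ref{le:linear} and~\ref{le:pattern} hold. Let $s^j$ denote the vector of all states after sweep $j$.

\begin{lemma}\label{le:res}
In an admissible run, for every $j\ge1$,
\begin{align}
\res_j^2&\ge c\,\|s^j-s^{j-1}\|^2\ge c'\sum_{r\text{ wakes at sweep }j}t_r^2,\label{eq:res}\\
\big(1-(z_0^j)^2\big)^{3/2}&\le C\big(\|s^j-s^{j-1}\|+\|t-t^\circ\|\big).\label{eq:static}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta$ denote the change during sweep $j$, and let $\Pi$ be the projection orthogonal to $Z^{(j)}$. By the optimality of the block updates, the $B$, $Z$ and $W$ components of $\partial_\Theta\caL_\beta(\Theta^{(j)})$ are
\[
-\beta\Delta U,\qquad-\mu_1\Pi\Delta Z,\qquad\beta x(\Delta B-\Delta U)-\beta\Delta Z.
\]
Consecutive unit vectors $Z$ form an acute angle by Lemma~\ref{le:pattern}, so $\|\Pi\Delta Z\|\ge\|\Delta Z\|/2$. This proves the first inequality in \eqref{eq:res}. A waking neuron has $\Delta u\ge u'\ge c_0\zeta'\ge c_0u^*t$, which proves the second.

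For a neuron asleep after the sweep, \eqref{eq:sleep} gives $\be=\caO(\|\Delta s\|)$. Then \eqref{eq:z} gives $\tau_jz^j=\caO(\|\Delta s\|)$. For a neuron awake before the sweep, \eqref{eq:awake} gives $\be=(t-z^j)\bc_++\caO(\|\Delta s\|)$, whence
\[
(\tau_j+k)z^j=kt+\caO(\|\Delta s\|).
\]
This relation also holds for a waking neuron, since there $\zeta'=\caO(\|\Delta s\|)$.

Let $E$ be the sum in parentheses on the right of \eqref{eq:static}. We may assume that $E$ is small. Neuron $0$ gives $(\tau_j+k)z_0^j=k+\caO(E)$. Consequently,
\[
|\tau_j+k|\ge\frac k2,\qquad|\tau_j|\ge|\tau_jz_0^j|\ge\frac k2\big(1-(z_0^j)^2\big)-\caO(E).
\]
By the first bound, the awake coordinates of $z^j$ with $r\ge1$ have total norm $\caO(E)$. Together with the relation for sleeping neurons, this yields $|\tau_j|(1-(z_0^j)^2)^{1/2}=\caO(E)$. The second bound now gives \eqref{eq:static}.
\end{proof}

\subsection{The Slow Regime}

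Write $\phi_j=\phi(\ell_j)$. We measure how far the awake neurons other than neuron $0$ are from their targets by
\[
R_j=\sum_{r\ge1\text{ awake}}\big(t_r\|\bd_r^j\|_*+\|\bd_r^j\|_*^2\big).
\]

\begin{definition}
Given $\omega\in(0,1)$, sweep $j$ is \emph{slow} if
\begin{align}
\ell_j&=\min_{1\le i\le j}\ell_i\le\omega,\tag{S1}\\
R_j&\le\omega^{1/2}\phi_j,\tag{S2}\\
\|\be_0^j-\phi_j\bc_+\|&\le\omega^{1/3}\phi_j,\tag{S3}\\
\|\he^j-k\phi_j\bc_-\|&\le\omega^{1/4}\phi_j.\tag{S4}
\end{align}
\end{definition}

\begin{lemma}\label{le:slow}
Let $\omega$ be sufficiently small. Consider an admissible run on the data \eqref{eq:data} that satisfies \eqref{eq:good}, with $h,\chi\le\omega$. If sweep $j$ is slow and $\xi\le\omega\phi_j$, then sweep $j+1$ is slow, $\phi_{j+1}\ge\phi_j/2$, and
\begin{equation}\label{eq:rate}
\frac12\le1-2K\phi_j\le\frac{\ell_{j+1}}{\ell_j}\le1-\frac K2\phi_j.
\end{equation}
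\end{lemma}

\begin{proof}
Note that $\phi_j\le\chi/2+\ell_j^2/4\le\omega$.

\emph{Step 1: the norm constraint.} Since $\|z^j\|^2=1$ and $\|t\|^2=1+\chi$, Lemma~\ref{le:pattern} and (S1) give
\begin{align*}
t_0^2-(z_0^j)^2&=\chi+a_j^2M(\ell_j)-T(\ell_j)+\caO(R_j)\\
&=2\phi_j+\caO\big(\ell_j^2\|\he^j\|+\xi+R_j\big).
\end{align*}
As $t_0=1+\caO(\omega)$ and $z_0^j\ge-1/2$, we get $z_0^j=1+\caO(\omega)$ and
\begin{equation}\label{eq:gap}
t_0-z_0^j=\phi_j+\caO(\omega^{1/2}\phi_j).
\end{equation}
This step has not used (S3).

\emph{Step 2: the normalizing factor.} Squaring \eqref{eq:z} and summing over the neurons gives
\[
\rho_{j+1}^2=(\rho^*)^2+\sum_r\big(2\rho^*z_r^j\psi(\be_r^j)+\psi(\be_r^j)^2\big).
\]
Sleeping neurons have $\be_r^j=z_r^j\he^j$ and contribute $\caO(\ell_j^2\phi_j)$ to the sum. Awake neurons with $r\ge1$ contribute $\caO(R_j)$. Applying (S3) to neuron $0$, we obtain
\begin{equation}\label{eq:tau}
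\tau_{j+1}=k\phi_j+\caO(\omega^{1/3}\phi_j).
\end{equation}

\emph{Step 3: the sleeping neurons.} We have $\bc_-=\hat H\bc_-+\bc^*/\rho^*$. So \eqref{eq:profile} and \eqref{eq:tau} yield
\begin{align}
\he^{j+1}-k\phi_j\bc_-&=\hat H(\he^j-k\phi_j\bc_-)+\caO(\omega^{1/3}\phi_j),\label{eq:track}\\
a_{j+1}/a_j&=1-K\phi_j+\caO(\omega^{1/4}\phi_j).\notag
\end{align}
In particular, $\he^{j+1}-\he^j=\caO(\omega^{1/4}\phi_j)$. Hence $\ell_{j+1}/\ell_j$ has the same expansion as $a_{j+1}/a_j$. This proves \eqref{eq:rate}, and (S1) at $j+1$. By \eqref{eq:deriv}, $\phi_{j+1}=(1+\caO(\omega^2))\phi_j$. Since $\|\hat H\|<1$, equation \eqref{eq:track} now gives (S4) at $j+1$.

\emph{Step 4: the awake neurons.} For a neuron that is already awake, Lemma~\ref{le:linear} and \eqref{eq:tau} give
\[
t\|\bd'\|_*+\|\bd'\|_*^2\le\frac{1+\gamma}2\big(t\|\bd\|_*+\|\bd\|_*^2\big)+C\phi_jt^2.
\]
A neuron that wakes at sweep $j+1$ has $\|\bd'\|_*=\caO(t)$, by Lemma~\ref{le:pattern} and observation (b) in its proof. By \eqref{eq:deriv} and \eqref{eq:good}, the squared targets of the waking neurons sum to
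\[
T(\ell_j)-T(\ell_{j+1})\le Ch^2\phi_j+2\xi=\caO(\omega\phi_j).
\]
As $\sum_{r\ge1}t_r^2\le h^2$, we obtain $R_{j+1}\le\frac{1+\gamma}2R_j+\caO(\omega\phi_j)$. This gives (S2) at $j+1$.

\emph{Step 5: neuron $0$.} Step~1 now applies at $j+1$, with $\xi\le2\omega\phi_{j+1}$. Comparing with \eqref{eq:gap} gives $z_0^{j+1}-z_0^j=\caO(\omega^{1/2}\phi_j)$. Since $\bc_+=H_+\bc_++\bq$, equation \eqref{eq:awake} becomes
\[
\be_0^{j+1}-\phi_j\bc_+=H_+(\be_0^j-\phi_j\bc_+)+\caO(\omega^{1/2}\phi_j).
\]
Because $\|H_+\|<1$, this gives (S3) at $j+1$.
\end{proof}

We now fix $\omega\le1/4$ as in Lemma~\ref{le:slow}. It remains to show that a random start enters the slow regime without passing through a small residual.

\begin{lemma}\label{le:entry}
There are $j_0\ge1$ and $\iota_0\in(0,\omega]$ with the following property. If \eqref{eq:good} holds and $\iota:=\max\{h,\chi,\xi\}\le\iota_0$, then the run is admissible and sweep $j_0$ is slow. Moreover, $\ell_{j_0}$, $\phi_{j_0}$ and $\res_1,\dots,\res_{j_0}$ are all at least $\iota_0$.
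\end{lemma}

\begin{proof}
\emph{Step 1: a reference run.} Consider the admissible run with three neurons given by
\[
z^0=(0,2^{-1/2},-2^{-1/2}),\qquad t=(1,0,0).
\]
For this run, put $\phi_j=\ell_j^2/4$. Neuron $1$ is always awake, and neuron $2$ is always asleep. The steps tend to zero, so \eqref{eq:static} and $z_0^j\ge-1/2$ give $z_0^j\to1$. Hence $a_j\to0$. Applied to neuron $0$, equations \eqref{eq:awake} and \eqref{eq:z} give $\be_0^j\to0$ and $\tau_j\to0$.

Lemma~\ref{le:linear} then shows that $\he^j\to0$ and that $R_j=\|\bd_1^j\|_*^2$ decays geometrically. By \eqref{eq:profile}, $\phi_{j+1}/\phi_j\to1$, and so $R_j/\phi_j\to0$. The identity $1-(z_0^j)^2=a_j^2/2+\caO(R_j)$ now implies
\[
(1-z_0^j)/\phi_j\to1,\qquad(z_0^{j+1}-z_0^j)/\phi_j\to0.
\]

We use the following elementary fact. If $\mathbf x_{j+1}=\mathsf H\mathbf x_j+\mathbf f_j$ with $\|\mathsf H\|<1$, and if $\mathbf f_j/\phi_j\to\mathbf f$ and $\phi_{j+1}/\phi_j\to1$, then $\mathbf x_j/\phi_j\to(I-\mathsf H)^{-1}\mathbf f$. Applied to \eqref{eq:awake}, it gives $\be_0^j/\phi_j\to\bc_+$. Equation \eqref{eq:z} then gives $\tau_{j+1}/\phi_j\to k$. By Lemma~\ref{le:linear}, $\he^j=\caO(\phi_j)$, so the nonlinear terms in \eqref{eq:profile} are $\caO(\phi_j^2)$. The same fact gives $\he^j/\phi_j\to k\bc_-$.

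Since $0<\ell_j\to0$, we can therefore choose $j_0$ such that $\ell_{j_0}$ is strictly below $\omega$ and all earlier $\ell_i$, and such that (S2)--(S4) hold strictly. Note also that $1-(z_0^j)^2\ge a_j^2/2>0$ for $j\le j_0$.

\emph{Step 2: comparison up to sweep $j_0$.} The actual run has $\|t-t^\circ\|\le3\iota$ and $|z^0_0|\le\iota$, so it is admissible for small $\iota$. Define $d_+^j$ from $d_+^0=(1,0,1)$ by the linear recursion \eqref{eq:z}, \eqref{eq:awake} with $t=0$ and the actual factors $\rho_j$. We claim that, for $r\ge1$,
\begin{equation}\label{eq:compare}
s_r^j=z_r^0d_\pm^j+\caO_j(t_r),
\end{equation}
with the plus sign if $z_r^0\ge0$ and the minus sign otherwise. For $z_r^0\ge0$ this follows from linearity, and for a sleeping neuron it is exact. If $z_r^0<0$ and the neuron has woken by sweep $j$, then $|z_r^0|=\caO_j(t_r)$ by Lemma~\ref{le:pattern}. Both sides of \eqref{eq:compare} are then $\caO_j(t_r)$.

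By \eqref{eq:good} at $\ell=\infty$, the negative and the nonnegative coordinates $z_r^0$ with $r\ge1$ each have squared norm $1/2+\caO(\iota)$. Writing $\Gamma(z,b,u)=z+\nu\eta(u-b-z)$, we deduce
\[
\rho_{j+1}^2=\Gamma(s_0^j)^2+\tfrac12\Gamma(d_+^j)^2+\tfrac12\Gamma(d_-^j)^2+\caO_j(\iota).
\]
The reference run satisfies this identity without the error term. In both runs, neuron $0$ always takes the second branch. By induction on $j$, the quantities $\rho_j$, $s_0^j$ and $d_\pm^j$ are within $\caO_j(\iota)$ of their reference values. So are $\ell_j$, $\he^j$ and $\be_0^j$. By \eqref{eq:phi} and \eqref{eq:compare}, the same holds for $\phi_j$ and $R_j$.

Thus, for small $\iota$, sweep $j_0$ is slow, and $\ell_{j_0}$, $\phi_{j_0}$ and $\min_{j\le j_0}(1-(z_0^j)^2)$ are bounded away from zero. Lemma~\ref{le:res} then bounds $\res_1,\dots,\res_{j_0}$ away from zero. Decreasing $\iota_0$ completes the proof.
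\end{proof}

\subsection{Lower Bounds on the Number of Sweeps}

We finally fix $h=\iota_0$. Suppose that \eqref{eq:good} holds, that $\chi,\xi\le\iota_0$, and that sweep $j$ is slow with $\xi\le\omega\phi_j$. The neurons of $S(\ell_j)\setminus S(\ell_{j+1})$ wake at sweep $j+1$. By \eqref{eq:res}, \eqref{eq:good}, \eqref{eq:Tlower} and \eqref{eq:rate},
\begin{equation}\label{eq:flux}
\res_{j+1}^2\ge c\,\big(\bar T(\ell_j)-\bar T(\ell_{j+1})-2\xi\big)\ge c_1\ell_j^{5/2}\phi_j-C_1\xi.
\end{equation}
The constants do not depend on $\chi$. Thus $\ell_j$ moves at relative rate $\phi_j$, while the jumps of the waking neurons keep the residual at the much larger scale $\sqrt{\phi_j}$.

\begin{theorem}\label{th:uniform}
Fix $\beta,\mu_1,\mu_2,\lambda_1,\lambda_2>0$, and consider the ReLU subproblem \eqref{eq:al} with the start \eqref{eq:init} and the uniform initialization. There are $x\in(0,1]$ and $c,\epsilon_0>0$ such that the following holds. For every $\epsilon\in(0,\epsilon_0]$ and $N\ge\epsilon^{-6}$, there is a nonrandom label with $\|Y\|\le2$ for which, with probability at least $1-1/N$,
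\[
\res_j>\epsilon\qquad\text{for all }1\le j\le c/\epsilon^2.
\]
On this event, \cite[Algorithm~2]{wx} with tolerance $\epsilon$ performs at least a constant fraction of the number of sweeps allowed by \eqref{eq:upper}.
\end{theorem}

\begin{proof}
Use \eqref{eq:data} with $\chi=C_0\epsilon^2$, where $C_0$ is chosen below, and assume \eqref{eq:good}. We have $\xi\le\epsilon^{12/5}$ and $\phi\ge\chi/2$. For small $\epsilon$, Lemmas~\ref{le:entry} and~\ref{le:slow} show that $\res_j\ge\iota_0>\epsilon$ for $j\le j_0$, and that every sweep $j\ge j_0$ is slow.

Let $\ell_*=h/(\theta\sqrt3)$, which is less than $\ell_{j_0}$. Since $|g|\le\sqrt3$, equation \eqref{eq:phi} gives $\phi(\ell)=\chi/2$ for $\ell\le\ell_*$. By \eqref{eq:rate}, the first $\ell_j$ below $\ell_*$ is at least $\ell_*/2$. Each later sweep multiplies it by at least $1-K\chi$. Therefore $\ell_j\ge\ell_*/4$ for $j_0\le j\le1/(2K\chi)$. For these $j$, inequality \eqref{eq:flux} gives
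\[
\res_{j+1}^2\ge\tfrac12c_1(\ell_*/4)^{5/2}C_0\epsilon^2-C_1\epsilon^{12/5}.
\]
Choose $C_0$ so that the first term equals $2\epsilon^2$, and then take $\epsilon_0$ small.
\end{proof}

A normal variable is unbounded, so $\phi$ is no longer constant near zero. It is, however, positive and extremely flat there. This lets us take $\chi=0$.

\begin{theorem}\label{th:haar}
Fix $\beta,\mu_1,\mu_2,\lambda_1,\lambda_2>0$, and consider the ReLU subproblem \eqref{eq:al} with the start \eqref{eq:init} and the orthogonal initialization. There are $x,h\in(0,1]$ and $c>0$ such that the following holds for all large $N$. On the data \eqref{eq:data} with $\chi=0$, with probability at least $1-1/N$,
\[
\res_j\ge\frac{c}{\sqrt j\,\log^{9/8}(2j)}\qquad\text{for all }1\le j\le N^{1/3}.
\]
On this event, for every $\epsilon\in[N^{-1/6},1/2]$, \cite[Algorithm~2]{wx} with tolerance $\epsilon$ performs $\Omega\big(\epsilon^{-2}\log^{-9/4}(1/\epsilon)\big)$ sweeps.
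\end{theorem}

\begin{proof}
Assume \eqref{eq:good}. Lemma~\ref{le:entry} covers $j\le j_0$. Put $D=h/(\theta\ell)$ and $Q=\Pr(|g|>D)$, and let $\varphi$ be the standard normal density. Then
\[
\phi(\ell)=\frac{\ell^2}4\bbE(g^2-D^2)_+,\qquad\ell\frac{d\phi}{d\ell}=\frac{\ell^2}2\bbE[g^2;\ |g|>D].
\]
We have $\bbE[g^2;\,|g|>D]=2D\varphi(D)+Q$ and $DQ\le2\varphi(D)$. Hence $\bbE(g^2-D^2)_+\ge Q$. The Cauchy--Schwarz inequality also gives $\bbE[g^2;\,|g|>D]\le\sqrt{3Q}\le\sqrt6\,e^{-D^2/4}$. For $\ell\le1$, it follows that
\begin{equation}\label{eq:gauss}
\ell\frac{d\phi}{d\ell}\le2(1+D^2)\phi,\qquad D^2\le4\log(1/\phi).
\end{equation}

Write $\Phi_j=1/\phi_j$ and $D_j=h/(\theta\ell_j)$. Suppose that Lemma~\ref{le:slow} applies at sweeps $j_0,\dots,j-1$. For each such sweep $i$, we have $D_{i+1}\le2D_i$ and $4\le\Phi_i\le\Phi_{i+1}\le2\Phi_i$. By \eqref{eq:rate} and \eqref{eq:gauss},
\[
\frac{\Phi_{i+1}}{\Phi_i}-1\le2\log\frac{\Phi_{i+1}}{\Phi_i}\le4(1+D_{i+1}^2)\log\frac{\ell_i}{\ell_{i+1}}\le\frac{C\log\Phi_i}{\Phi_i}.
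\]
Multiplying by $\Phi_i$ and summing gives $\Phi_j\le1/\iota_0+Cj\log\Phi_j$. Together with \eqref{eq:gauss}, this implies
\[
\phi_j\ge\frac c{j\log(2j)},\qquad\ell_j\ge\frac c{\sqrt{\log(2j)}}.
\]
For $j\le N^{1/3}$ and large $N$, the first bound gives $\xi=N^{-2/5}\le\omega\phi_j$. So Lemma~\ref{le:slow} applies at sweep $j$ as well. By induction, both bounds hold for all $j_0\le j\le N^{1/3}$. Now \eqref{eq:flux} yields
\[
\res_{j+1}^2\ge\frac c{j\log^{9/4}(2j)}-C_1N^{-2/5}.
\]
For large $N$, the last term is at most half of the first. The bound on the number of sweeps follows, because stopping requires $\res_j\le\epsilon$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The $\caO(1/\epsilon^2)$ bound for the inner loop of OrthALM is attained on wide one-layer ReLU networks with one sample, for all positive parameter values. It is attained up to a constant from the uniform initialization, and up to a logarithmic factor from the orthogonal initialization. Both results apply to the first outer iteration of OrthALM when the initial multipliers are zero and the initial tolerance is $\epsilon$.

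These are lower bounds for this method, and the instances are easy to solve by other means. For $\chi=0$, the point $Z=t$, $W=w^*t$, $B=xb^*t$, $U=V=Y$ minimizes \eqref{eq:al}. We have made no attempt to optimize the constants or the required width. Our proof does not cover the leaky ReLU, whose inactive neurons still respond to their labels. It also leaves open the total number of sweeps when the outer loop starts from a fixed tolerance and tightens it gradually.

\end{document}
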